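\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\K}{\mathbb K}
\newcommand{\Ob}{\mathcal O}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\begin{center}
{\large\bf Optimal observability constants for the stochastic beam equation\\ with real and complex potentials}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine how the observability constant of the one-dimensional clamped stochastic beam equation, with additive $H_0^2$-valued noise, depends on a time-dependent potential bounded by $M$. The bending moment and the shear force are observed at one end, the time is fixed, and $M$ is large. The logarithm of the worst constant has exact order $M^{2/7}$ for complex potentials and exact order $(M\log M)^{1/4}$ for real potentials. Both lower bounds come from smooth, deterministic, time-periodic examples. The complex example shows that the power $\lambda^7$ in the Carleman estimate for the beam cannot be raised. The real upper bound passes this barrier by means of a weight that depends on the solution.
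\end{abstract}

\section{Introduction}

Let $I=(0,1)$, $T>0$ and $Q=I\times(0,T)$. This paper deals with the clamped stochastic beam equation with a potential,
\begin{equation}\label{sys}
\begin{cases}
dy_t+y_{xxxx}\,dt=(qy+f)\,dt+g\,dB(t)&\text{in }Q,\\
y=y_x=0&\text{on }\{0,1\}\times(0,T),\\
y(0)=y_0,\quad y_t(0)=y_1&\text{in }I,
\end{cases}
\end{equation}
where $B$ is a real standard Brownian motion.

For $q=0$, Zhen, He, Xu and Yang \cite{ZHXY} bound the terminal state by $f$, $g$ and the traces of $y_{xx}$ and $y_{xxx}$ at one end. Their tool is a Carleman estimate with weight $\theta$ and leading term $\lambda^7\theta^2y^2$. Other Carleman estimates for stochastic beams and plates can be found in \cite{LW,YZ,Yu}. Such estimates tolerate rough time-dependent coefficients, and the size of the potential they absorb measures their strength. In \cite{ZHXY} the drift enters as $\lambda^2\theta^2f^2$, so a potential of size $M$ is absorbed when $\lambda\ge CM^{2/5}$.

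For deterministic plates, Fu, Zhang and Zuazua \cite{FZZ} obtained the exponent $1/3$ and proved its optimality for systems in even dimensions. As in \cite{DZZ}, the lower bound rests on Meshkov's complex-valued construction \cite{Me}. It covers neither one space dimension nor real scalar equations. For the planar equation $\Delta u=Vu$, real potentials are known to behave better than complex ones. Logunov, Malinnikova, Nadirashvili and Nazarov \cite{LMNN} replaced Meshkov's rate $M^{2/3}$ by $(M\log M)^{1/2}$, and Kukavica and Xu \cite{KX} showed that this is sharp. The proof in \cite{LMNN} uses nodal domains and the maximum principle, which are not available for the beam.

Our aim is to find the exact growth in $M$ of the observability constant of \eqref{sys}, for both real and complex potentials. We know of no earlier matching bounds in either case.

We first fix the notation. Let $(\Omega,\mathcal F,\{\mathcal F_t\},\mathbb P)$ be a complete filtered probability space carrying $B$. The subscript $\mathcal F$ denotes spaces of adapted processes. The letters $c,C$ denote positive absolute constants, which may change from line to line. Put $P=\partial_t^2+\partial_x^4$ and
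\[
\Ob(y)=\int_0^T\big(|y_{xx}(1,t)|^2+|y_{xxx}(1,t)|^2\big)\,dt,
\]
with $\Ob(y)=\infty$ if the traces are not square integrable. Let $\K=\R$ or $\mathbb C$. Assume that all data are $\K$-valued and that
\begin{equation}\label{hyp}
\begin{gathered}
q\in L^\infty_{\mathcal F}(0,T;L^\infty(I)),\quad |q|\le M,\quad (y_0,y_1)\in L^2(\Omega,\mathcal F_0;H_0^2(I)\times L^2(I)),\\
f\in L^2_{\mathcal F}(0,T;L^2(I)),\quad g\in L^2_{\mathcal F}(0,T;H_0^2(I)).
\end{gathered}
\end{equation}
Let $\mathcal C_\K(M,T)$ be the least constant such that, for all such data, the solution of \eqref{sys} satisfies
\[
\mathbb E\|(y(T),y_t(T))\|^2_{H_0^2\times L^2}\le \mathcal C_\K(M,T)\Big(\mathbb E\,\Ob(y)+\|f\|^2_{L^2_{\mathcal F}(0,T;L^2)}+\|g\|^2_{L^2_{\mathcal F}(0,T;H_0^2)}\Big).
\]

Our main result is the following.

\begin{theorem}[Optimal constants]\label{main}
For every $T>0$ there is $M_0(T)$ such that, for $M\ge M_0(T)$,
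\begin{gather*}
cM^{2/7}\le\log\mathcal C_{\mathbb C}(M,T)\le CM^{2/7},\\
c(M\log M)^{1/4}\le\log\mathcal C_{\R}(M,T)\le C(M\log M)^{1/4}.
\end{gather*}
\end{theorem}

\begin{remark}
A weighted $L^2$ estimate for $P$ whose weight is fixed in advance holds for complex functions as soon as it holds for real ones. Any bound derived from it by absorbing $|q||y|$ therefore covers complex potentials, and cannot be better than $e^{cM^{2/7}}$. In particular, the power $\lambda^7$, which appears in \cite{ZHXY} and in Lemma \ref{carl} below, cannot be raised in that lemma.
\end{remark}

\begin{remark}
For real potentials the exponent is $1/4$, as scaling suggests, but the bound $e^{CM^{1/4}}$ is false. A complex potential amounts to a real $2\times2$ system, so coupling two beams is enough to change the exponent.
\end{remark}

Write $k_{\mathbb C}=M^{2/7}$ and $k_\R=(M\log M)^{1/4}$. Theorem \ref{main} follows from two deterministic statements. The first is applied path by path, which is why $q$ may be random.

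\begin{theorem}[Pathwise estimate]\label{upper}
Let $M\ge M_0(T)$. Let $y\in C([0,T];H_0^2(I))\cap C^1([0,T];L^2(I))$ solve $Py=qy+f$, where $|q|\le M$, $f\in L^2(Q)$, and $y,q,f$ are $\K$-valued. Then
\[
\|(y(T),y_t(T))\|^2_{H_0^2\times L^2}\le e^{Ck_\K}\big(\Ob(y)+\|f\|^2_{L^2(Q)}\big).
\]
\end{theorem}

\begin{theorem}[Examples]\label{lower}
For every sufficiently large $M$ there are smooth, time-periodic, $\K$-valued functions $y,q$ on $[0,1]\times\R$ such that $Py=qy$, $|q|\le M$, $y=y_x=0$ at both ends, and, for all $t$,
\[
\|y_{xx}(\cdot,t)\|_{L^2(I)}\ge1,\qquad |y_{xx}(1,t)|+|y_{xxx}(1,t)|\le e^{-ck_\K}.
\]
\end{theorem}

Several ideas come from earlier work. Factoring $P$ into Schr\"odinger operators is classical; see \cite{FZZ,Zh}. Our solution-dependent weight is a form of the Bers--Vekua similarity principle, which Kenig, Silvestre and Wang \cite{KSW} applied to the real Landis problem. The complex example adapts Meshkov's switching between modes with a modulated phase. The real example is a counterpart of the elliptic result of \cite{KX}, which we do not use. A correction of real approximate solutions on their nodal sets appears, for waves, in \cite{LLZZ}.

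Section \ref{s2} collects regularity and energy estimates, and Section \ref{s3} constructs the two weights. Theorems \ref{upper}, \ref{lower} and \ref{main} are proved in Sections \ref{s4}, \ref{s5} and \ref{s6}, respectively.

\section{Regularity and energy estimates}\label{s2}

We say that $z$ has \emph{finite energy} on $(0,a)\times J$ if $z\in C(J;H_0^2(0,a))\cap C^1(J;L^2(0,a))$ and $Pz\in L^2$. Then $z\in H^4(0,a;H^{-1}(J))$, so $z_{xx}$ and $z_{xxx}$ have traces at $x=a$. Mollification in $t$ gives functions that are smooth in $t$ with values in $H^4\cap H_0^2$. This justifies the integrations by parts below.

\begin{lemma}\label{energy}
Let $y$ have finite energy, with $Py=qy+f$ and $|q|\le m$. Put $E(t)^2=\int_0^a(|y_t|^2+|y_{xx}|^2+m|y|^2)\,dx$. Then
\[
E(t)\le e^{\sqrt m|t-s|}\big(E(s)+\|f\|_{L^1(J;L^2)}\big)\qquad(s,t\in J).
\]
\end{lemma}

\begin{proof}
We have $\frac12(E^2)'=\re\int\bar y_t((q+m)y+f)\,dx$. The modulus of the right side is at most $\sqrt mE^2+\|f(t)\|E$, and Gronwall's inequality applies.
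\end{proof}

Let $\Lambda=\partial_x^4$ with domain $H^4(I)\cap H_0^2(I)$, and put
\[
w(t)=\int_0^t\Lambda^{-1/2}\sin\big((t-s)\Lambda^{1/2}\big)g(s)\,dB(s).
\]
Since $D(\Lambda^{1/2})=H_0^2(I)$, the It\^o isometry gives
\begin{equation}\label{conv}
\sup_{t\le T}\mathbb E\big(\|w(t)\|_{H^4}^2+\|w_t(t)\|^2_{L^2}\big)\le C\|g\|^2_{L^2_{\mathcal F}(0,T;H_0^2)}.
\end{equation}
Under \eqref{hyp}, system \eqref{sys} has a unique mild solution $y$. Almost surely $y-w$ has finite energy and
\begin{equation}\label{path}
P(y-w)=q(y-w)+f+qw.
\end{equation}
This also defines the traces of $y$.

Let $L=\partial_t-i\partial_x^2$. We shall use the identity
\begin{equation}\label{fact}
L\psi=Pz,\qquad\text{where }\psi=z_t+iz_{xx}.
\end{equation}
If $z$ is real, then $|\psi|^2=z_t^2+z_{xx}^2$.

\begin{lemma}\label{trace}
If $u\in C_c^\infty(\R^2)$ is supported in a square of side $4$, then
\[
\sup_x\big(\|u(x,\cdot)\|_{L^2}+\|u_x(x,\cdot)\|_{L^2}\big)\le C\|Lu\|_{L^2(\R^2)}.
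\]
\end{lemma}

\begin{proof}
The Fourier transform in $t$ satisfies $\hat u_{xx}-\sigma\hat u=i\widehat{Lu}$. For $\sigma\ne0$, use the fundamental solution $-e^{-\nu|x|}/(2\nu)$, where $\nu^2=\sigma$ and $\re\nu\ge0$. It gives $|\hat u_x(x,\sigma)|\le\frac12\int|\widehat{Lu}(x',\sigma)|\,dx'$. Plancherel's theorem now bounds $u_x$, and integration in $x$ bounds $u$.
\end{proof}

\section{Two weights for the beam equation}\label{s3}

We begin with a fixed weight. The proof is the classical one.

\begin{lemma}[Carleman estimate]\label{carl}
Let $\lambda\ge1$, $t_0\in\R$, $l=\lambda(x+1)^2-\lambda^3(t-t_0)^2$ and $\theta=e^l$. If $z$ has finite energy on $I\times\R$ and compact support in time, then
\begin{multline}\label{carleq}
\iint\theta^2\big(\lambda^7|z|^2+\lambda^3|z_{xx}|^2+\lambda^3|z_t|^2\big)\\
\le C\iint\theta^2|Pz|^2+C\lambda^3\int\big[\theta^2(|z_{xx}|^2+|z_{xxx}|^2)\big](1,t)\,dt.
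\end{multline}
\end{lemma}

\begin{proof}
We may assume that $z$ is real. Put $u=\theta\psi$. By \eqref{fact}, $\theta Pz=U_1+U_2$, where
\[
U_1=u_t-iu_{xx}-il_x^2u,\qquad U_2=2il_xu_x+il_{xx}u-l_tu.
\]
At both ends, $u$, $u_x$ and $u_t$ are purely imaginary. So the fluxes $\im(u\bar u_t)$ and $\im(u\bar u_x)$ vanish there, and
\begin{multline*}
2\re\iint U_1\overline{U_2}=\iint\big(4l_{xx}|u_x|^2+(4l_x^2l_{xx}+l_{tt})|u|^2\big)\\
-\int\Big[2l_x|u_x|^2+2l_x^3|u|^2+2l_{xx}\re(u_x\bar u)\Big]_{x=0}^{x=1}dt.
\end{multline*}
The contribution of $x=0$ is nonnegative, and $4l_x^2l_{xx}+l_{tt}\ge30\lambda^3$. This bounds $\lambda^3\iint\theta^2|\psi|^2$. If $v(1)=0$, integrating $(\theta^2)_xv^2$ by parts gives $2\lambda\|\theta v\|\le\|\theta v_x\|$. Apply this to $v=z_x$ and to $v=z$.
\end{proof}

The second weight will be the envelope of a solution $W$ of $LW=F$, where $F$ depends on the function to be estimated. Below, $S$ runs over the unit squares with integer vertices, $Z$ runs over the axis-parallel squares of side at least $1$, and $F_Z$ is the mean of $F$ on $Z$. Put
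\begin{gather*}
\|F\|_{[1]}=\sum_S\|F\|_{L^2(S)},\qquad \|F\|_{[\infty]}=\sup_S\|F\|_{L^2(S)},\\
\|F\|_*=\sup_Z\Big(\frac1{|Z|}\int_Z|F-F_Z|^2\Big)^{1/2}.
\end{gather*}
Clearly $\|F\|_*\le C\|F\|_{[\infty]}$ and $\|F^2\|_*\le2\|F\|_\infty\|F\|_*$. If $Z$ has centre $p$ and side $r$, summation over the squares $2^jZ$ gives
\begin{equation}\label{bmo}
r^{-2}\int_{\R^2}\frac{|F(p')-F_Z|^2}{(1+|p'-p|/r)^{3}}\,dp'\le C\|F\|_*^2.
\end{equation}

We have $L(e^{x+it}v)=e^{x+it}Kv$, where $K=\partial_t-2i\partial_x-i\partial_x^2$. The symbol $\hat K(\xi,\sigma)=2\xi+i(\sigma+\xi^2)$ vanishes only at the origin, and $|\hat K|\ge c|(\xi,\sigma)|$ for $|(\xi,\sigma)|\le2$. Fix a smooth cutoff $\chi_0$ supported in that disc and equal to $1$ near the origin. Let $\mathcal H$ and $\mathcal R$ be the Fourier multipliers with symbols $\chi_0/\hat K$ and $(1-\chi_0)/\hat K$. Then $K(\mathcal H+\mathcal R)F=F$ for compactly supported $F\in L^2$.

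\begin{lemma}\label{lin}
Let $\tau\ge2$, and let $F\in L^2(\R^2)$ be supported in $D=[-3\tau,3\tau]^2$. Then $\|F\|_{L^2}\le C\tau\|F\|_*$, and:
\begin{enumerate}
\item[(a)] $|\mathcal HF|\le C\tau\|F\|_*$, \ $|\nabla\mathcal HF|\le C(\log\tau)\|F\|_*$, \ $|\nabla^2\mathcal HF|\le C\|F\|_*$;
\item[(b)] $\|b\,\partial_x\mathcal HF\|_*\le C\|F\|_*$ whenever $|b|+\tau|\nabla b|\le1$;
\item[(c)] $\|\mathcal RF\|_{[\infty]}+\|\partial_x\mathcal RF\|_{[\infty]}\le C\|F\|_*$.
\end{enumerate}
\end{lemma}

\begin{proof}
The $L^2$ bound holds because $F$ vanishes on three quarters of $2D$.

(a) Decompose the symbol of $\partial^\alpha\mathcal H$ into dyadic pieces supported where $|(\xi,\sigma)|\sim2^{-j}$, $j\ge0$. Their kernels $\kappa_j$ have integral zero and satisfy
\[
|\kappa_j(p)|+2^j|\nabla\kappa_j(p)|\le C2^{-j(1+|\alpha|)}(1+2^{-j}|p|)^{-4}.
\]
By \eqref{bmo} and the bound $\|F\|_{L^1}\le C\tau^2\|F\|_*$,
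\[
|\kappa_j*F|\le C2^{j(1-|\alpha|)}\min(1,\tau^22^{-2j})\|F\|_*.
\]
Sum over $j$.

(b) Let $v=\partial_x\mathcal HF$. Here the partial sums of $\sum\kappa_j$ have integral zero, are uniformly bounded as convolution operators on $L^2$, and have gradients bounded by $C|p|^{-3}$. Split $F-F_Z$ into its parts inside and outside $2Z$. Use the $L^2$ bound for the first part, and the gradient bound with \eqref{bmo} for the second. This gives $\|v\|_*\le C\|F\|_*$. If $Z$ has centre $p$ and side $r$, write
\[
bv-b(p)v_Z=b(v-v_Z)+(b-b(p))v_Z.
\]
On $Z$ we have $|b-b(p)|\le r/\tau$, while $|v_Z|\le\|v\|_{L^2}/r\le C(\tau/r)\|F\|_*$. This proves (b).

(c) On the support of $1-\chi_0$ we have $|\hat K|\ge c(1+|\xi|)$, and every derivative of $\hat K$ is $O(1+|\xi|)$. So the symbols of $\mathcal R$ and $\partial_x\mathcal R$ are bounded together with their derivatives, and they multiply $H^{-2}(\R^2)$ into itself. Both operators are therefore bounded on $L^2((1+|p'-p|^2)^{-2}dp')$, uniformly in $p$. They annihilate constants. Apply them to $F-F_S$ and use \eqref{bmo}.
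\end{proof}

\begin{proposition}[Adapted weight]\label{weight}
There is $c_0>0$ with the following property. Let $k\ge1$, $\tau\ge2$ and $\eta=k/\tau$, with $\eta^2\log\tau\le c_0$. For every $\omega$ with $\|\omega\|_{[\infty]}\le1$ there are a smooth real function $l$ and a function $W$ such that, on $D'=(-2\tau,2\tau)^2$,
\begin{gather}
LW=\eta^2e^l\omega,\qquad \|1_{D'}e^{-l}W\|_{[\infty]}+\|1_{D'}e^{-l}W_x\|_{[\infty]}\le C,\label{W}\\
\Big|l-x-\frac{k(x^2-4t^2)}{\tau^2}\Big|\le\frac k{10},\qquad|\nabla(l-x)|\le\frac12,\qquad|l_{tt}|\le C\eta^2.\label{l}
\end{gather}
\end{proposition}

\begin{proof}
Put $h_0=k\tau^{-2}((x+2it)^2+2it)$. Then $Kh_0=0$, and on $D$ we have $|\nabla h_0|\le C\eta$ and $|\nabla^2h_0|\le C\eta/\tau\le C\eta^2$. For $F\in L^2(D)$, extended by zero, let
\[
h=h_0+\mathcal HF,\qquad r=\mathcal RF,\qquad W=e^{x+it+h}(1+r),\qquad l=x+\re h.
\]
Since $Kh+Kr=F$, direct computation gives
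\begin{equation}\label{LW}
e^{-(x+it+h)}LW=F-ih_x^2-r(ih_x^2-Kh)-2ih_xr_x.
\end{equation}
Take $\zeta\in C_c^\infty(D)$ equal to $1$ on $D'$, with $0\le\zeta\le1$ and $|\nabla\zeta|\le C/\tau$. Define
\[
\mathcal T(F)=\zeta^2\big[\eta^2\omega e^{-i(t+\im h)}+ih_x^2+r(ih_x^2-Kh)+2ih_xr_x\big].
\]

Let $X=\{F\in L^2(D):\|F\|_*\le C_1\eta^2\}$, where $C_1\ge1$ will be chosen. Put $\gamma=\sqrt{c_0}+C_1c_0$ and assume that $\gamma\le1$. For $F\in X$, Lemma \ref{lin}(a) gives $|\nabla h|+|\nabla^2h|\le C\gamma$ on $D$.

The first term of $\mathcal T(F)$ has $[\infty]$-norm at most $\eta^2$. By Lemma \ref{lin}(c), the last two terms have $[\infty]$-norm at most $C\gamma C_1\eta^2$. For the remaining term put $v=\partial_x\mathcal HF$ and write
\[
\zeta^2h_x^2=\zeta^2(\partial_xh_0)^2+2\zeta^2(\partial_xh_0)v+(\zeta v)^2.
\]
By Lemma \ref{lin}(b), the $*$-norms of these three terms are at most $C\eta^2$, $C\eta C_1\eta^2$ and $2\|\zeta v\|_\infty\|\zeta v\|_*\le C\gamma C_1\eta^2$. Altogether,
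\[
\|\mathcal T(F)\|_*\le C'(1+\gamma C_1)\eta^2
\]
with an absolute constant $C'\ge1$. Choose $C_1=2C'$, and then $c_0$ so small that $\gamma C_1\le1$. Now $\mathcal T(X)\subset X$.

The set $X$ is convex, closed and bounded in $L^2(D)$, so it is weakly compact and weakly metrizable. If $F_n\rightharpoonup F$, then $\mathcal HF_n\to\mathcal HF$ in $C^2(D)$, because $\mathcal H$ has a smooth kernel. Also $\mathcal RF_n$ and $\partial_x\mathcal RF_n$ converge weakly in $L^2$. Thus $\mathcal T$ is weakly continuous, and it has a fixed point by the Schauder--Tychonoff theorem.

For this $F$, \eqref{LW} gives $LW=\eta^2e^l\omega$ on $D'$. The other assertions follow from Lemma \ref{lin} after decreasing $c_0$. In particular, $|\mathcal HF|\le C\tau\eta^2=C\eta k\le k/10$.
\end{proof}

\section{Proof of the pathwise estimate (Theorem \ref{upper})}\label{s4}

Put $N^2=\Ob(y)+\|f\|_{L^2(Q)}^2$. We may assume that $N<\infty$.

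\begin{proof}[Proof for complex potentials]
Let $\lambda=C_2M^{2/7}$ with $C_2$ large, and let $t_0=T-4/\lambda$ and $J=[T-8/\lambda,T]$. Take $\zeta\in C_c^\infty(J)$ equal to $1$ for $|t-t_0|\le3/\lambda$, with $|\zeta^{(j)}|\le C\lambda^j$ for $j\le2$. Apply \eqref{carleq} to $z=\zeta y$, for which
\[
Pz=qz+\zeta f+2\zeta'y_t+\zeta''y.
\]
The term $qz$ is absorbed by the choice of $\lambda$. We have $l\le4\lambda$ everywhere, $l\le-5\lambda$ on the support of $\zeta'$, and $l\ge0$ for $|t-t_0|\le1/\lambda$. Hence, with $m=M$ in the definition of $E$,
\[
\min_JE^2\le C\lambda^4\big(e^{-10\lambda}\max_JE^2+e^{8\lambda}N^2\big).
\]
Since $\sqrt M|J|=O(\lambda^{3/4})$, Lemma \ref{energy} gives $\max_JE\le e^\lambda(\min_JE+N)$. Therefore $E(T)\le e^{C\lambda}N$.
\end{proof}

\begin{proof}[Proof for real potentials]
Let $k$ be a large integer, and put
\[
\tau=k\big\lceil(2c_0^{-1}\log k)^{1/2}\big\rceil,\qquad\eta=k/\tau,\qquad\mu=\delta\eta^2,
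\]
where $\delta\le1/16$ is a small absolute constant. Then $\eta^2\log\tau\le c_0$, and $\eta^2$ is comparable to $1/\log k$. So we can choose $k\le C(M\log M)^{1/4}$ with $M\le\mu k^4$. For large $M$ we also have $2\tau/k^2\le T$.

On $(0,k)\times(-\tau,\tau)$ define $Y(x,t)=y(x/k,T+(t-\tau)/k^2)$. Then $PY=\tilde qY+\tilde f$ with $|\tilde q|\le\mu$. Let $\zeta\in C_c^\infty(-\tau,\tau)$ equal $1$ for $|t|\le\tau-1$, with bounded first and second derivatives. Put $z=\zeta Y$ and $\psi=z_t+iz_{xx}$, so that
\[
Pz=\tilde qz+G,\qquad G=\zeta\tilde f+2\zeta'Y_t+\zeta''Y.
\]
We extend these functions by zero outside the rectangle.

\medskip
\emph{Step 1. The weight.} Let $\beta(x)$ be smooth, equal to $0$ for $x\le1/3$ and to $1$ for $x\ge2/3$. On each unit square $S$ put $\omega=\beta\psi/\|\beta\psi\|_{L^2(S)}$, or $\omega=0$ if this norm vanishes. Take $l$ and $W$ from Proposition \ref{weight}. Write $\rho=e^l$, $\rho_{m,n}=\rho(m,n)$ and $S_{m,n}=(m,m+1)\times(n,n+1)$.

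By \eqref{l}, $\rho$ is comparable to $\rho_{m,n}$ on $S_{m,n}$, and
\begin{equation}\label{mono}
\rho_{m,n}\le e^{-(m'-m)/2}\rho_{m',n}\qquad(m\le m').
\end{equation}
Since $z_x(k,t)=0$, we have $\|z_x\|_{L^2(S_{m,n})}\le\sum_{m'\ge m}\|z_{xx}\|_{L^2(S_{m',n})}$. The same holds with $z,z_x$ in place of $z_x,z_{xx}$. Therefore
\begin{equation}\label{hardy}
\|\rho z\|_{[1]}\le C\|\rho z_{xx}\|_{[1]}\le C\|\rho\psi\|_{[1]}.
\end{equation}
The last inequality is where the argument fails for complex $z$.

\medskip
\emph{Step 2. Duality.} By \eqref{fact}, in the sense of distributions on $\R^2$,
\[
L(\beta\psi)=\beta Pz-2i(\beta'\psi)_x+i\beta''\psi-z_{xxx}(k,t)\delta_{x=k}-z_{xx}(k,t)\delta'_{x=k}.
\]
Test this against a mollification $W^\varepsilon$ of $W$. Lemma \ref{trace}, applied to cutoffs of $W^\varepsilon$, and \eqref{W} bound the norms of $W^\varepsilon(k,\cdot)$ and $W^\varepsilon_x(k,\cdot)$ in $L^2(n,n+1)$ by $C\rho_{k,n}$. The operator $L$ is formally skew-adjoint, and
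\[
\lim_{\varepsilon\to0}\iint\beta\psi\,\overline{LW^\varepsilon}=\eta^2\iint\rho\beta\psi\,\bar\omega\ge c\eta^2\|\rho\beta\psi\|_{[1]}.
\]
Using \eqref{W} for the interior terms, we obtain
\begin{equation}\label{dual}
\eta^2\|\rho\psi\|_{[1]}\le C\big(\|\rho Pz\|_{[1]}+\|\rho\psi1_{x<1}\|_{[1]}+\mathcal B\big),
\end{equation}
where
\[
\mathcal B=\sum_n\rho_{k,n}\big(\|z_{xx}(k,\cdot)\|_{L^2(n,n+1)}+\|z_{xxx}(k,\cdot)\|_{L^2(n,n+1)}\big).
\]

\emph{Step 3. The unobserved end.} Let $A=\lfloor\eta^{-1/3}\rfloor$, which tends to infinity with $k$. Put
\[
u(t)=\|\psi(t)\|_{L^2(0,k)},\qquad b(t)=\|\psi(t)\|_{L^2(A,k)}+\|z(t)\|_{L^2(A,k)}+\|G(t)\|_{L^2(0,k)}.
\]
We claim that, for every interval $J$ of length $A^3$,
\begin{equation}\label{layer}
u_*:=\max_Ju\le A^2\|b\|_{L^2(J)}.
\end{equation}

The clamped condition at $x=0$ gives $\|z(t)\|_{L^2(0,A)}\le A^2u$ and $\|z_x(t)\|_{L^2(0,2A)}\le2Au$. Since $\mu\le A^{-6}$, the energy identity gives
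\[
|u'|\le\|Pz(t)\|\le A^{-4}u+b.
\]
Suppose that \eqref{layer} fails. Then $\int_Jb\le A^{-1/2}u_*$ and $\int_J\|Pz\|\le2A^{-1/2}u_*$. Hence $u\ge u_*/2$ on $J$.

Choose a smooth function $a(x)$ equal to $x$ on $[0,A]$ and to $0$ for $x\ge2A$, with $|a'|+A|a''|\le C$. Multiplying $Pz$ by $az_x$ gives
\[
\int_J\!\int_0^k\Big(\frac12a'z_t^2+\frac32a'z_{xx}^2+a''z_xz_{xx}\Big)=\int_J\!\int_0^kaz_xPz-\Big[\int_0^kaz_xz_t\,dx\Big]_{\partial J}.
\]
The left side is at least $\frac12\int_Ju^2-C\int_Jbu\ge(A^3/8-C)u_*^2$. The right side is at most $CA^2u_*^2$. This is impossible for large $A$, so \eqref{layer} holds.

For an integer $n\in[-\tau,\tau)$, take $J=[n,n+A^3]$ if $l_t(0,n)\ge0$, and $J=[n+1-A^3,n+1]$ otherwise. Since $|l_{tt}|\le C\eta^2\le CA^{-6}$, Taylor's formula gives $\rho(0,t)\ge c\rho_{0,n}$ on $J$. Thus \eqref{layer} yields
\[
\rho_{0,n}\|\psi\|_{L^2(S_{0,n})}\le CA^2\sum_{|n'-n|\le A^3}\rho_{0,n'}\|b\|_{L^2(n',n'+1)}.
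\]
Sum over $n$ and use \eqref{mono} and \eqref{hardy}. We get
\begin{equation}\label{end}
\|\rho\psi1_{x<1}\|_{[1]}\le CA^5\big(e^{-A/2}\|\rho\psi\|_{[1]}+\|\rho G\|_{[1]}\big).
\end{equation}

\emph{Step 4. Conclusion.} By \eqref{hardy}, $\|\rho Pz\|_{[1]}\le C\delta\eta^2\|\rho\psi\|_{[1]}+\|\rho G\|_{[1]}$. Also $A^5e^{-A/2}=o(\eta^2)$. For small $\delta$ and large $k$, \eqref{dual} and \eqref{end} therefore give
\[
\|\rho\psi\|_{[1]}\le k\big(\|\rho G\|_{[1]}+\mathcal B\big).
\]
By \eqref{l}, on the rectangle we have $l\le2k$ everywhere, $l\le-2k$ for $|t|\ge\tau-1$, and $l\ge-k/2$ for $|t|\le1$. Let $E$ be the energy of $Y$ with $m=\mu$. Poincar\'e's inequality gives $\|Y(t)\|\le k^2\|Y_{xx}(t)\|$, so
\[
\min E\le k^Ce^{k/2}\big(e^{-2k}\max E+e^{2k}N\big).
\]
Since $2\tau\sqrt\mu=2\sqrt\delta\,k\le k/2$, Lemma \ref{energy} gives $\max E\le e^{k/2}(\min E+k^CN)$. Hence $E(\tau)\le e^{Ck}N$. Returning to $y$ costs only a power of $k$.
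\end{proof}

\section{Construction of the examples (Theorem \ref{lower})}\label{s5}

Fix a smooth function $\vartheta:\R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[7/4,\infty)$, with $|\vartheta'|\le2$. Put $\chi(x)=\vartheta(|x|)$.

In both cases we construct a function $Y$ on a long strip $[0,\ell]\times\R$, clamped at both ends, and set $y(x,t)=Y(\ell x,\ell^2t)$. If $PY=\tilde qY$, then $y$ has a potential bounded by $\ell^4\|\tilde q\|_\infty$. Near $x=0$, the function $Y$ will not depend on $\ell$, and $|Y_{xx}|\ge c$ there. Hence $\|y_{xx}(\cdot,t)\|\ge1$ for large $\ell$.

\subsection{The complex example}

\begin{lemma}\label{switch}
For every sufficiently large integer $n$ there is a smooth function $U_n$ on $[-3,3]\times\R$, $2\pi$-periodic in $t$, such that:
\begin{itemize}
\item $U_n=e^{-nx+in^2t}$ near $x=-3$, and $U_n=e^{-(n+1)x-i(n+1)^2t}$ near $x=3$;
\item $|PU_n|\le Cn^3|U_n|$, and $PU_n=0$ near every zero of $U_n$.
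\end{itemize}
\end{lemma}

\begin{proof}
Fix a smooth real $2\pi$-periodic function $p$ with $p'=1$ on $[\pi-1,\pi+1]$. Put
\[
\nu=n^2+(n+1)^2,\qquad\varphi(t)=\frac{4n}\nu\,p(\nu t),\qquad\gamma(x)=\vartheta(2x-3).
\]
Then $\varphi=O(1/n)$, $\varphi'=O(n)$ and $\varphi''=O(n^3)$. Let $U_n=v_1+v_2$, where
\begin{align*}
v_1&=\vartheta(x)e^{-nx+in^2t},\\
v_2&=\vartheta(-x)\exp\big(-nx+(2\gamma(x)-1)x-i(n+1)^2t+i\gamma(x)\varphi(t)\big).
\end{align*}
This function has the required form near both ends. For $j=1,2$,
\[
\partial_x^4v_j=n^4v_j+O(n^3e^{-nx}),\qquad\partial_t^2v_j=-n^4v_j+O(n^3e^{-nx}).
\]
Hence $|PU_n|\le Cn^3e^{-nx}$.

Consider the open set where $|x|<1$ and $\operatorname{dist}(\nu t,\pi+2\pi\Z)<1$. There $\varphi'=4n$, so $v_2$ is locally a multiple of $e^{-(n-1)x-i(n-1)^2t}$. Thus $PU_n=0$ on this set.

It remains to show that $|U_n|\ge ce^{-nx}$ elsewhere.
\begin{itemize}
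\item For $x\le-1$, we have $|v_1|=e^{-nx}$ and $|v_2|\le e^{-1}|v_1|$.
\item For $x\ge1$, we have $|v_2|\ge ce^{-nx}$ and $|v_1|\le e^{-1}|v_2|$.
\item At the remaining points with $|x|<1$, the argument of $v_2/v_1$ is $-\nu t+\varphi$. Its distance from $\pi+2\pi\Z$ is at least $1/2$, so $|U_n|\ge\sin(1/2)\,e^{-nx}$.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower} for $\K=\mathbb C$]
Fix a large integer $n_0$. For $n\ge n_0$ put
\[
x_n=1+6(n-n_0),\qquad A_n=e^{-3(n^2-n_0^2)},\qquad\epsilon_n=(-1)^{n-n_0}.
\]
Let $N>n_0$ and $\ell=x_N+2$. On $[x_n,x_{n+1}]$, for $n_0\le n<N$, define
\[
Y=A_ne^{-3n}U_n(x-x_n-3,\epsilon_nt).
\]
The pieces match, because both definitions equal $A_ne^{-n(x-x_n)+i\epsilon_nn^2t}$ near $x_n$.

On $[0,1]$ let $Y=X(x)e^{in_0^2t}$. Here $X$ is smooth, positive on $(0,1]$, equal to $\cosh n_0x-\cos n_0x$ near $0$, and equal to $e^{-n_0(x-1)}$ near $1$. Then $PY=0$ near $x=0$, and $|PY|\le C|Y|$ on $[0,1]$.

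On $[x_N,\ell]$, with $s=\ell-x$, let
\[
Y=A_Ne^{-2N}\big[e^{Ns}+\vartheta(s)(e^{-Ns}-2\cos Ns)\big]e^{i\epsilon_NN^2t}.
\]
For $s\le1$ this is an exact solution, clamped at $s=0$. For $1\le s\le2$ the term $e^{Ns}$ dominates, and $|PY|\le CN^3|Y|$.

Thus $PY=\tilde qY$, where $\tilde q$ is smooth and $|\tilde q|\le CN^3$. The rescaled function $y$ has a potential bounded by $CN^7$, and its two traces at $x=1$ are at most $N^Ce^{-3N^2}$. Take $N=\lfloor cM^{1/7}\rfloor$.
\end{proof}

\subsection{The real example}

The building block resembles $e^{-\kappa x}\sin\kappa^2t$. To raise its frequency we insert a new nodal curve. With a bounded potential we can do this where $\kappa$ is bounded, and we can lower $\kappa^4$ by one unit at each change of scale. So a cell of size $e^{C\kappa^4}$ has room for one insertion. This is the source of the logarithm.

Fix a large number $s_0$ with $\sqrt{s_0}\in2\pi\Z$. For $s\ge s_0$ put
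\[
\Sigma_s(x,t)=\big(-s^{1/4}+11is^{-3/4}\big)x+is^{1/2}t.
\]
Let $\Phi=a+i\phi$ be smooth, with $\phi$ defined modulo $2\pi$. We call $\Phi$ \emph{admissible} if at each point of its domain there is a level $s\ge s_0$ with
\begin{equation}\label{adm}
\begin{gathered}
|(\Phi-\Sigma_s)_x|\le10s^{-3/4},\qquad|(\Phi-\Sigma_s)_t|\le10s^{-1/2},\\
|\partial^\alpha\Phi|\le2^{-s}\quad(2\le|\alpha|\le9).
\end{gathered}
\end{equation}
In particular $\phi_x\ge s^{-3/4}$.

\begin{lemma}\label{realify}
If $s_0$ is large, every admissible $\Phi$ determines a smooth real function
\[
\mathcal Y[\Phi]=e^a\big(\sin\phi+u\sin^2\phi\cos\phi+v\sin^4\phi\cos\phi\big),
\]
where $u$ and $v$ are fixed rational functions of the derivatives of $a$ and $\phi$ of positive order. It satisfies $|P\mathcal Y[\Phi]|\le C|\mathcal Y[\Phi]|$, and $\partial_x\mathcal Y[\Phi]\ne0$ at its zeros.
\end{lemma}

\begin{proof}
For a function $G(x,t,\theta)$ we have $P(e^aG|_{\theta=\phi})=e^a(\mathcal PG)|_{\theta=\phi}$, where
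\[
\mathcal P=(\partial_t+a_t+\phi_t\partial_\theta)^2+(\partial_x+a_x+\phi_x\partial_\theta)^4.
\]
Let $\mathcal P_0$ be obtained from $\mathcal P$ by deleting $\partial_t$ and $\partial_x$. Put $G_j=\sin^j\theta\cos\theta$. At a point of level $s$, \eqref{adm} gives
\[
\mathcal P_0\sin\theta=\im\big((\Phi_t^2+\Phi_x^4)e^{i\theta}\big),\qquad\Phi_t^2+\Phi_x^4=O(1),\qquad\mathcal P_0G_2|_{\theta=0}=2s+O(1).
\]
Define
\[
u=-\frac{\mathcal P_0\sin\theta}{\mathcal P_0G_2}\Big|_{\theta=0},\qquad v=-\frac{\mathcal P(\sin\theta+uG_2)|_{\theta=0}}{24\phi_x^4}.
\]
Then $u=O(1/s)$. By the choice of $u$, the terms of the numerator of $v$ that involve only $\nabla\Phi$ cancel. Each remaining term contains a derivative of $\Phi$ of order at least two. So $v$, and the derivatives of $u$ and $v$ of orders $1$ to $4$, are $O(s^C2^{-s})$.

Let $G=\sin\theta+uG_2+vG_4$. Since $\mathcal P(vG_4)|_{\theta=0}=24v\phi_x^4$, the function $\mathcal PG$ vanishes at $\theta=0$. It changes sign under $\theta\mapsto\theta+\pi$, so it vanishes at $\theta=\pi$ too.

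Moreover, $\mathcal PG$ is a trigonometric polynomial of degree at most $5$ with bounded coefficients. Indeed, $\mathcal P_0\sin\theta$ and $u\mathcal P_0G_2$ have coefficients $O(1)$, and all other terms are $O(s^C2^{-s})$. Hence $|\mathcal PG|\le C|\sin\theta|\le2C|G|$. The zeros of $\mathcal Y[\Phi]$ are those of $\sin\phi$, and there $\partial_x\mathcal Y[\Phi]=\pm e^a\phi_x\neq0$.
\end{proof}

The next lemma fills in compact regions. It gives no quantitative bound, but we apply it to only four fixed functions.

\begin{lemma}\label{fill}
Let $U$ be open in $\R^2$ or in $\R\times(\R/\Z)$, and let $y$ be smooth and real on $U$. Suppose that $y_x\ne0$ and $Py=0$ at all zeros of $y$ outside a compact set $U_0\subset U$. Then $y$ can be modified on a compact subset of $U$ so that $Py=qy$ with $q$ smooth and real.
\end{lemma}

\begin{proof}
Call a point where $y=y_x=0$ a tangency. Take $\zeta\in C_c^\infty(U)$ equal to $1$ near $U_0$. Add $\zeta\cdot(b_0+b_1x)$ to $y$, where $-(b_0,b_1)$ is a small regular value of the map $(y-xy_x,y_x)$. All tangencies of the new function lie in the interior of $\{\zeta=1\}$. At each of them the Jacobian of this map, which equals $-y_ty_{xx}$, is nonzero. So there are finitely many.

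Place one of them at the origin. The polynomial $p=y_t(0)t+\frac12y_{xx}(0)x^2$ solves $Pp=0$, and its only tangency is the origin. Replace $y$ by
\[
y+\chi(x/\varepsilon)\chi(t/\varepsilon^2)(p-y).
\]
In the variables $(x/\varepsilon,t/\varepsilon^2)$, the new function divided by $\varepsilon^2$ equals $p$ on $[-1,1]^2$ and tends to $p$ in $C^1([-2,2]^2)$. For small $\varepsilon$, no tangency is created. After doing this at each tangency, we have $Py=0$ near all of them.

Let $\zeta_1\in C_c^\infty(U)$ equal $1$ near $U_0$ and near the set modified so far. Put $F=\zeta_1Py$. Then $y_x\ne0$ on the compact set $\{y=0\}\cap\operatorname{supp}F$. For small $\varepsilon$, the function
\[
\chi(y/\varepsilon)\frac{y^4F}{24y_x^4}
\]
is smooth and bounded by $|y|/2$. Subtract it from $y$. The zero set and the gradient on it do not change, and now $Py=0$ on the zero set. Since $\nabla y\ne0$ there, $Py/y$ extends smoothly.
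\end{proof}

\begin{proof}[Proof of Theorem \ref{lower} for $\K=\R$]
\emph{Step 1. One cell.} For $j\in\{s_0,s_0+1,\dots\}$ put
\[
\Pi_j=\{|x|<4^j,\ |t|<4^jj^{-1/4}\},\qquad\chi_j=\chi(4^{-j}x)\chi(4^{-j}j^{1/4}t).
\]
Then $\chi_j=1$ on $\Pi_j$, and $\operatorname{supp}\chi_j\subset\Pi_{j+1}$.

Fix a smooth map $\Theta:\R^2\setminus(\{0\}\times\Z)\to\R/2\pi\Z$, $1$-periodic in $t$, such that
\[
\Theta=0\ \text{ for }x\le-\tfrac12,\qquad\Theta=2\pi t\ \text{ for }x\ge\tfrac12,\qquad\Theta=\arg(x+it)\ \text{ on }[-\tfrac18,\tfrac18]^2.
\]
Such a map exists because the winding numbers agree.

Let $J$ be a large integer and $d=4^{J+2}$. Let $s,s'\in[s_0,J]$ satisfy $\sqrt s\in(2\pi/d)\Z$ and $\sqrt{s'}=\sqrt s\pm2\pi/d$. For $j<s$ put $\Delta_j=\Sigma_j-\Sigma_{\min(j+1,s)}$. For $|x|\le d$ and $|t|\le d/2$ define
\begin{equation}\label{cell}
\Phi_{s,s'}=\Sigma_s+\sum_{j<s}\chi_j\Delta_j\pm i\Theta\Big(\frac xd,\frac td\Big)+\Big(1-\vartheta\Big(\frac{2x}d\Big)\Big)(\Sigma_{s'}-\Sigma_s)(x,0).
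\end{equation}
The sum is supported in $[-d/8,d/8]^2$. So, modulo $2\pi i$, this function extends to a $d$-periodic function of $t$, smooth away from $\{0\}\times d\Z$. It equals $\Sigma_s$ near $x=-d$ and $\Sigma_{s'}$ near $x=d$. On $\Pi_{s_0}$ the sum telescopes, and
\begin{equation}\label{core}
\Phi_{s,s'}=\Sigma_{s_0}\pm i\arg(x+it).
\end{equation}

We check that $\Phi_{s,s'}$ is admissible outside $\frac14\Pi_{s_0}$. On $\Pi_{s_0}\setminus\frac14\Pi_{s_0}$ this follows from \eqref{core}, with level $s_0$. At any other point let $j$ be the largest index for which the point is not in $\Pi_j$. We use the level $\sigma=\min(j,s)$.

Near this point, the first two terms of \eqref{cell} add up to $\Sigma_s$ if $j\ge s$, and to $\Sigma_j-(1-\chi_j)\Delta_j$ if $j<s$. We have $|\partial_x\Delta_j|\le j^{-3/4}$ and $|\partial_t\Delta_j|\le j^{-1/2}$. So $|\Delta_j|\le4^{j+1}j^{-3/4}$ on $\operatorname{supp}\chi_j$, and
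\[
|\partial_x((1-\chi_j)\Delta_j)|\le9j^{-3/4},\qquad|\partial_t((1-\chi_j)\Delta_j)|\le9j^{-1/2}.
\]
The derivatives of $(1-\chi_j)\Delta_j$ of orders $2$ to $9$ are $O(j^C4^{-j})$.

The point is at distance at least $4^\sigma\sigma^{-1/4}$ from the origin, and $d\ge4^\sigma$. Hence the last two terms of \eqref{cell} have derivatives of orders $1$ to $9$ of size $O(\sigma^{1/4}4^{-\sigma})$. This proves \eqref{adm} if $s_0$ is large enough, independently of $J$, $s$ and $s'$.

Multiply $\mathcal Y[\Phi_{s,s'}]$ by a fixed cutoff that vanishes near the closure of $\frac14\Pi_{s_0}$ and equals $1$ outside $\frac12\Pi_{s_0}$. Then apply Lemma \ref{fill} in $U=\Pi_{s_0}$. By \eqref{core}, only two functions are involved, one for each sign. We obtain a smooth real function $Y_{s,s'}$ on $[-d,d]\times\R$, $d$-periodic in $t$, with these properties:
\begin{itemize}
\item it equals $\mathcal Y[\Sigma_s]$ near $x=-d$ and $\mathcal Y[\Sigma_{s'}]$ near $x=d$;
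\item it has a smooth real potential, bounded independently of $J$, $s$ and $s'$.
\end{itemize}

\emph{Step 2. A chain of cells.} Put
\[
n=\Big\lfloor\frac{d(\sqrt J-\sqrt{s_0})}{2\pi}\Big\rfloor,\qquad\sqrt{s_m}=\sqrt{s_0}+\frac{2\pi}d\min(m,2n-m)\quad(0\le m\le2n).
\]
On $2md\le x\le(2m+2)d$, for $0\le m<2n$, let
\[
Y=e^{a_m}Y_{s_m,s_{m+1}}\big(x-(2m+1)d,\ t-t_m\big).
\]
A translation of $\mathcal Y[\Sigma_s]$ in $x$ is equivalent to a translation in $t$ followed by multiplication by a positive constant. So we can choose real numbers $a_m,t_m$ such that the pieces match and $Y=\mathcal Y[\Sigma_{s_0}]$ near $x=0$. Near $x=4nd$, the function $Y$ is then a translate of $e^{-\Gamma}\mathcal Y[\Sigma_{s_0}]$, where
\[
\Gamma=d\sum_{m=0}^{2n-1}\big(s_m^{1/4}+s_{m+1}^{1/4}\big)\ge c\,ndJ^{1/4}.
\]
Here $Y=e^{-\Gamma}\mathcal Y[\Sigma_{s_0}](x-4nd,t-t_*)$ for some $t_*$.

\emph{Step 3. The ends.} The function $\mathcal Y[\Sigma_{s_0}]$ is $1$-periodic in $t$. Join it smoothly to $(x+1)^2$ near $x=-1$, and apply Lemma \ref{fill} on $(-1,0)\times(\R/\Z)$. In the same way, join it to $(1-x)^2$ near $x=1$, on $(0,1)\times(\R/\Z)$. These two fixed functions have smooth bounded potentials. Attach the first to the left of the chain. Attach a translate of the second, multiplied by $e^{-\Gamma}$, to the right.

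After a shift in $x$, we have a clamped real solution on $[0,\ell]\times\R$, where $\ell=4nd+2$. Its potential is smooth and bounded by $C$. It equals $x^2$ near $x=0$ and $e^{-\Gamma}(\ell-x)^2$ near $x=\ell$.

Since $\ell$ is comparable to $16^J\sqrt J$, we have $\Gamma\ge c\ell(\log\ell)^{1/4}$. The rescaled solution has a potential bounded by $C\ell^4$, and its traces at $x=1$ are $2\ell^2e^{-\Gamma}$ and $0$. Choose the largest $J$ with $C\ell^4\le M$. Then $\ell\ge cM^{1/4}$, so $\Gamma\ge c(M\log M)^{1/4}$.
\end{proof}

\section{Proof of the optimal constants (Theorem \ref{main})}\label{s6}

\begin{proof}
By \eqref{path}, Theorem \ref{upper} applies to $y-w$ for almost every sample, with source $f+qw$. Take expectations. By \eqref{conv} and the embedding $H^4(I)\subset C^3(\bar I)$,
\begin{multline*}
\mathbb E\Big(\Ob(w)+\|qw\|_{L^2(Q)}^2+\|(w(T),w_t(T))\|^2_{H_0^2\times L^2}\Big)\\
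\le C(1+T)(1+M^2)\|g\|^2_{L^2_{\mathcal F}(0,T;H_0^2)}.
\end{multline*}
Hence $\mathcal C_\K(M,T)\le C(1+T)(1+M^2)e^{Ck_\K}$.

Conversely, the function given by Theorem \ref{lower} solves \eqref{sys} with $f=g=0$. Therefore $\mathcal C_\K(M,T)\ge cT^{-1}e^{2ck_\K}$. For $M\ge M_0(T)$, the factors in front of both exponentials can be absorbed.
\end{proof}

\end{document}
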